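# Limits of Rounding in Carbon-Aware Edge Computing: The Tight Gap Caused by Prepaid Emission Rights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the carbon-aware offloading scheme of Ma, Zhou, Zhang and Chen, every time slot receives an equal share of prepaid emission rights, and tasks are placed by rounding a linear program (LP). We determine how small the rounding gap can be. We consider a cloud and a fixed number $M\ge2$ of edge servers, with distinct accuracy losses and carbon intensities. The $N$ tasks are independent, with a density bounded above and below on a rectangle. We study slots in which the LP gives every location a constant fraction of the tasks.

If the LP buys a constant fraction of its rights on the spot market, the gap is $O(\log^2N/N)$ with high probability. If the shadow price of carbon is instead bounded away from both zero and the spot price, the gap is polynomially larger. For most allowances its order is that of a lattice covering parameter of the accuracy losses, and a polynomial-time rounding attains it. This parameter is always $\Omega(N^{-(M-1)/(M+1)})$, and it has exactly this order for badly approximable losses and, in probability, for random losses. For such losses and allowances, the smallest branch-and-bound tree on the offloading variables has $\exp(\Theta(N^{1/(M+1)}))$ leaves. Fixing the number of tasks per server first gives an exact polynomial-time algorithm.

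## I. Introduction

An operator of machine learning inference services can run a task in the cloud, which is accurate and carbon-intensive, or at an edge server, which is greener and less accurate. Its emissions must be covered by carbon emission rights (CER). Ma et al. [1] buy CER on two timescales. Futures are bought once per frame and divided evenly among its slots, and any shortfall is bought on the spot market.

In each slot, their algorithm solves an LP and rounds it by a procedure called R3DRA. Their Theorem 3 bounds the rounded objective up to multiplicative and additive constants. Their experiments compare R3DRA with an exact integer programming solver. We ask how close any rounding can come to the LP value, and how much work an exact solver must do.

The answers come from two features of this model. Emissions depend on the sizes of the tasks, whereas accuracy loss depends only on *how many* tasks each server receives. Also, a slot cannot pass unused rights to another slot. To spend its allowance well, the operator must therefore approximate a real number by an integer combination of accuracy losses.

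Informally, shifting the task counts by $L$ costs about $L^2/N$, and it offers about $L^{M-1}$ values of the total loss per unit interval. The two errors balance at $L=N^{1/(M+1)}$. We make this precise for the random model of Sec. III, in which the capacity constraints are allowed to bind. Our contributions are as follows.

1. **A lower bound for every rounding.** We define a covering parameter $\Gamma_N=\Omega(N^{-(M-1)/(M+1)})$ of the accuracy losses. In slots limited by the prepaid allowance, the gap is at least $\varepsilon\Gamma_N$, except on a set of allowances of measure $O(\sqrt\varepsilon N)$.
2. **A matching algorithm.** When every location receives a constant fraction of the tasks, we round with gap $O(\Gamma_N)$ and respect all capacities. The gap falls to $O(\log^2N/N)$ if the slot relies on the spot market, or if sufficiently many identical slots may pool their rights.
3. **The cost of exact solution.** In the same slots, a gap $G$ makes the smallest tree that branches on offloading variables have size $\exp(\Theta(\sqrt{NG}))$, up to polynomial factors. Enumerating the task counts first takes polynomial time.

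These are per-slot results for fixed $M$ and growing $N$. The gap is additive and is measured from the LP value. We do not analyze the long-run queue bounds of [1].

Sec. II reviews earlier work, and Sec. III gives the model. Sec. IV presents the algorithm, and Sec. V states the bounds. Sec. VI exhibits instances that meet their hypotheses, and Sec. VII concludes. All proofs are in the appendices.

## II. Related Work

Basic solutions of assignment LPs split few tasks [2]. Here at most $M+1$ tasks are split, and sending them to the cloud gives a gap of $O(1)$. This guarantee does not improve as $N$ grows.

Smaller gaps are known for random data. Lueker [3] proved an $O(\log^2N/N)$ bound for knapsack, and Goldberg and Marchetti-Spaccamela [4] turned small gaps into exact algorithms. Dyer and Frieze obtained the same rate for multidimensional knapsack [5] and generalized assignment [6]. Borst et al. [7], [8] covered Gaussian, logconcave and discrete constraint matrices. We take from this line of work the idea of repairing slack with items of small reduced cost. These theorems assume continuously distributed objective coefficients, so they do not apply to per-server accuracy losses.

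It is noted in [8] that discrete data can force a constant gap. Aliev, Henk and Oertel [9] related integrality gaps to covering radii for knapsacks with unbounded variables in fixed dimension. To our knowledge, the intermediate exponents found here, and the matching bounds for every vector of distinct losses, are new.

Dey, Dubey and Molinaro [10] showed that branch-and-bound is polynomial on random packing programs with a fixed number of constraints. For logconcave data, [7] bounds the tree size by $\mathrm{poly}(N)\exp(O(\sqrt{NG}))$. Our upper bound on tree size follows their reduced-cost counting, and we prove a matching lower bound in our model. Exponential lower bounds for other families go back to Jeroslow [11] and Chvátal [12]. Martello and Toth [13] used cardinality constraints to solve correlated knapsacks, an idea that our exact algorithm shares.

## III. System Model and Problem Formulation

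### A. System Model

Location $0$ is the cloud, which has no capacity limit. Locations $1,\dots,M$ are edge servers with capacities $W_j=w_jN$, where $w_j>0$. Location $j$ has accuracy loss $A_j$ per task and emits $b_j>0$ per input bit. The $A_j$ are distinct, $A_0$ is the smallest, and the $b_j$ are distinct. Put $a=(A_j-A_0)_{j=1}^M$.

Task $i$ has input size $H_i$ and workload $F_i$. The pairs $(H_i,F_i)$ are independent, with a common density $f$ on
$$\mathcal R=[H_-,H_+]\times[F_-,F_+]\subset(0,\infty)^2,\qquad 0<f_-\le f\le f_+.$$

An *assignment* is a matrix $x\ge0$ with $\sum_jx_{ij}=1$ for every $i$. Its counts, loads and emission are
$$n_j(x)=\sum_ix_{ij},\qquad \ell_j(x)=\sum_ix_{ij}F_i,\qquad \mathrm{Car}(x)=\sum_{i,j}x_{ij}b_jH_i.$$
The vectors $n(x)$ and $\ell(x)$ list the coordinates $j=1,\dots,M$. An assignment is *feasible* if $\ell(x)\le W$.

### B. The Per-Slot Problem

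After division by the Lyapunov parameter $V$, problem P4 of [1] asks for a feasible integral assignment that minimizes
$$U(x)=A_0N+a\cdot n(x)+p\,(\mathrm{Car}(x)-q)^+.\tag{1}$$
In the notation of [1], $q=r_{lt}(t)/T$ is the prepaid allowance and $p=Q(t)R_{rt}(\tau)/V>0$ is the weighted spot price. Their problem P3 is the case $q=0$, with the futures price in place of the spot price.

Let $\mathrm{IP}$ and $\mathrm{LP}$ be the integral and fractional optima. Then $G=\mathrm{IP}-\mathrm{LP}$ is the least gap that any feasible rounding can achieve. By duality, $\mathrm{LP}$ is the maximum of
$$\Lambda_q(\lambda,y)=\sum_i\min_j\,(A_j+\lambda b_jH_i+y_jF_i)-\lambda q-y\cdot W\tag{2}$$
over $0\le\lambda\le p$ and $y\ge0$, where $y_0=0$. Fix an optimal primal solution $\bar x$ and optimal multipliers $(\lambda,y)$. Write $\bar n=n(\bar x)$ and $\bar\ell=\ell(\bar x)$.

Fix $\delta\in(0,p/2)$. We call the slot

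- *balanced* if $n_j(\bar x)\ge\delta N$ for all $j=0,\dots,M$;
- *prepaid* if $\delta\le\lambda\le p-\delta$, which implies $\mathrm{Car}(\bar x)=q$;
- *spot* if $\mathrm{Car}(\bar x)\ge q+\delta N$, which implies $\lambda=p$.

Throughout, $N$ is sufficiently large and $\|\cdot\|$ is the maximum norm. Positive constants $c,C$ may change from line to line. They may depend on $M,A,b,w,f,p,\delta$, but not on $N$, $q$ or $\varepsilon$. Running time counts arithmetic operations and LP solves, with these parameters fixed.

## IV. Count-First Rounding Algorithm

### A. Problem Transformation

A *diagram* $\theta=(\alpha,z)\in\mathbb R^{2M}$ defines the affine functions
$$\psi_j(H,F)=\alpha_j+b_jH+z_jF,\qquad \alpha_0=z_0=0.$$
*Cell* $j$ is the part of $\mathcal R$ where $\psi_j$ is minimal. The *home* of a task is the least index of a cell containing it, and $x^\theta$ sends every task home. Define the reduced cost and the displaced mass of $x$ by
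$$\Delta_\theta(x)=\sum_{i,j}x_{ij}\,(\psi_j-\min_k\psi_k)(H_i,F_i),\qquad D_\theta(x)=\sum_i\big(1-x_{i,\mathrm{home}(i)}\big).$$
The counts and loads of $x$ and $x^\theta$ differ by $O(D_\theta(x))$.

Any dual feasible $(\lambda,y)$ with $\lambda>0$ gives the diagram $\theta=(a/\lambda,y/\lambda)$. Expanding (1) and (2) shows that
$$U(x)-\Lambda_q(\lambda,y)=\lambda\Delta_\theta(x)+y\cdot(W-\ell(x))+\lambda(q-\mathrm{Car}(x))^++(p-\lambda)(\mathrm{Car}(x)-q)^+.\tag{3}$$
All four terms are nonnegative for feasible $x$. The *diagram of the slot* is the one given by the optimal multipliers. It satisfies $\Delta_\theta(\bar x)=0$, and therefore
$$\mathrm{Car}(x)-\mathrm{Car}(\bar x)=\Delta_\theta(x)-\alpha\cdot(n(x)-\bar n)-z\cdot(\ell(x)-\bar\ell).\tag{4}$$

**Lemma 1.** *With probability $1-o(1)$, every $P\subseteq\mathcal R$ that is an intersection of at most $M+4$ half-planes contains between $cN\,\mathrm{area}(P)-C\log N$ and $CN\,\mathrm{area}(P)+C\log N$ tasks.*

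**Lemma 2.** *On the event of Lemma 1, the following hold for every diagram $\theta$ and every $u\ge0$.*

*(i) If $\Delta_\theta(x)\le u$, then $D_\theta(x)\le C(\sqrt{Nu}+\log N)$.*

*(ii) At most $\exp(C(\sqrt{Nu}+\log N))$ integral assignments have $\Delta_\theta(x)\le u$. They can be listed in polynomial time per assignment.*

### B. Moving Tasks Between Servers

Call $\theta$ *$\kappa$-regular* if $\|\theta\|\le1/\kappa$ and every cell has area at least $\kappa$. The constants in this subsection may also depend on $\kappa$.

The diagram of a balanced prepaid or spot slot is $\kappa$-regular for a constant $\kappa$, on the event of Lemma 1. Indeed, $\Delta_\theta(\bar x)=0$ puts at least $\delta N$ tasks in each cell, which bounds its area from below. Also $0<\alpha_j\le a_j/\delta$. Finally, $0\le z_j\le b_0H_+/F_-$, because cell $j$ is nonempty.

For a pair $e=\{j,k\}$, write the line $\psi_j=\psi_k$ as $H=h_e(F)$. The *offset* of a task from this line is $|H_i-h_e(F_i)|$.

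**Lemma 3.** *There is $s>0$ with the following property. Every $\kappa$-regular diagram has a spanning tree on $\{0,\dots,M\}$ and, for each tree edge $e=\{j,k\}$, an interval $J_e$ of length $s$, such that the* gates
$$\{(H,F):F\in J_e,\ |H-h_e(F)|\le s\}$$
*are disjoint subsets of $\mathcal R$. In the gate of $e$, only $\psi_j$ or $\psi_k$ can be minimal. The tree and the intervals come from a fixed finite list.*

Thus tasks on the two sides of a gate have homes $j$ and $k$. Moving one of them to the other location increases $\Delta_\theta$ by $|b_j-b_k|$ times its offset.

Divide $J_e$ into *light*, *middle* and *heavy* thirds. The light and heavy parts of the two open sides are the four *corners* of the gate. Lemma 1 shows that, for $\log N\le L\le N^{3/4}$,
$$\text{each corner contains at least }L\text{ tasks of offset at most }CL/N.\tag{5}$$

**Lemma 4.** *With probability $1-o(1)$, every gate of every $\kappa$-regular diagram contains $O(\log N)$ disjoint pairs of tasks with the following properties. The tasks of a pair lie in the middle third, on opposite sides, with offsets $O(\log N/N)$. Every $v\in[-s,s]$ is within $1/N$ of the net workload transferred by swapping some subset of the pairs. The pairs can be found in polynomial time.*

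A task set is *typical* if it satisfies Lemma 1, and satisfies Lemma 4 for the constant $\kappa$ above and the constant $\kappa'$ of Appendix E. This has probability $1-o(1)$.

**Lemma 5.** *Let the task set be typical, let $\theta$ be $\kappa$- or $\kappa'$-regular, and let $\log N\le L\le N^{2/3}$. Suppose that $m\in\mathbb Z^M$ and $\omega\in\mathbb R^M$ satisfy $\|m-n(x^\theta)\|\le L$ and $\|\omega-\ell(x^\theta)\|\le L$. In polynomial time one can find an integral assignment $x$ with*
$$n(x)=m,\qquad \omega_j-2M/N\le\ell_j(x)\le\omega_j\quad(1\le j\le M),\qquad \Delta_\theta(x)\le CL^2/N.$$

Lemmas 1–5 are proved in Appendix A. They let us choose the counts first and the individual tasks afterwards.

> **Algorithm 1: Count-First Rounding (CFR)**
> 1. Solve the LP and form the diagram of the slot.
> 2. In a prepaid slot, choose $m\in\{0,\dots,N\}^M$ to minimize $\max\{|a\cdot(m-\bar n)|,\ \|m-\bar n\|^2/N\}$. In a spot slot, take $m=\lfloor\bar n\rfloor$.
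> 3. Apply Lemma 5 with $\omega=\bar\ell$ and $L=\|m-\bar n\|+C\log N$.
> 4. Buy any missing CER on the spot market.

## V. Performance Analysis

### A. The Covering Parameter

For $g>0$, define
$$K_g=\{v\in\mathbb R^M:\ |a\cdot v|\le g,\ \|v\|\le\sqrt{Ng}\},\qquad \Gamma_N=\min\{g:\ \mathbb Z^M+K_g=\mathbb R^M\}.$$
The parameter $\Gamma_N$ depends only on $N$ and the accuracy losses. Put $\beta=(M-1)/(M+1)$.

The vector $a$ is *badly approximable* if $\mathrm{dist}(k,\mathbb Ra)\ge c\|k\|^{-1/(M-1)}$ for all nonzero $k\in\mathbb Z^M$. Positive multiples of $(1,2^{1/M},\dots,2^{(M-1)/M})$ are classical examples [14, Ch. V].

**Theorem 1.**

*(i) For every $a$, we have $cN^{-\beta}\le\Gamma_N\le C$. If $a\in\nu\mathbb Z^M$ with $\nu>0$, then $\Gamma_N\ge\nu/2$.*

*(ii) If $a$ is badly approximable, then $\Gamma_N\le CN^{-\beta}$.*

*(iii) If $a$ is random, with a bounded density on a compact subset of $(0,\infty)^M$, then $\Pr[\Gamma_N>tN^{-\beta}]\le Ct^{-(M+1)/2}$ for all $t>0$. Here $C$ depends only on the distribution of $a$.*

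The proof is in Appendix B. Part (iii) covers edge losses drawn uniformly from $[10\%,15\%]$, the range used in the experiments of [1].

### B. Lower Bound on the Rounding Gap

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $N\ge N_0(\varepsilon)$. For every typical task set, the set*
$$\{q\ge0:\ \text{the slot is prepaid and }G\le\varepsilon\Gamma_N\}$$
*has Lebesgue measure at most $C\sqrt\varepsilon\,N$.*

The proof is in Appendix C. The bound applies to every feasible rounding, whatever its running time. Some allowances must be excluded, because the LP can have an integral optimum at particular values of $q$.

### C. Rounding Gap of CFR

To isolate the effect of even division, consider $T$ copies of the slot that share the allowance $Tq$. Their optimal value per slot is
$$\mathrm{POOL}_T=\min\ \frac1T\Big[\sum_{\tau=1}^T\big(A_0N+a\cdot n(x^\tau)\big)+p\Big(\sum_{\tau=1}^T\mathrm{Car}(x^\tau)-Tq\Big)^+\Big],$$
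where each $x^\tau$ is feasible and integral. Under even division the corresponding value is $\mathrm{IP}$.

**Theorem 3.** *Let the task set be typical, and let the slot be balanced and either prepaid or spot. CFR runs in polynomial time and returns a feasible integral assignment $x$.*

*(i) In a prepaid slot, $U(x)\le\mathrm{LP}+C\Gamma_N$.*

*(ii) In a spot slot, $U(x)\le\mathrm{LP}+C\log^2N/N$.*

*(iii) In both cases, $\mathrm{LP}\le\mathrm{POOL}_T\le\mathrm{LP}+C(\log^2N/N+1/T)$ for all $T\ge1$.*

The proof is in Appendix D. Part (i) matches Theorem 2 up to a constant factor. By part (iii), the gap is also, up to lower-order terms, the per-slot cost of dividing the futures evenly over a long frame of identical slots.

### D. Cost of Exact Solution

A *variable branching tree* splits each internal node into the cases $x_{ij}=0$ and $x_{ij}=1$ for some $i,j$. At each leaf, the LP must be infeasible or have value at least $\mathrm{IP}$. Let $S$ be the least number of leaves of such a tree. Without cutting planes, $S$ is a lower bound for every variable selection rule, node order and primal heuristic.

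**Theorem 4.** *Under the hypotheses of Theorem 3,*
$$c\sqrt{NG}-C\log N\ \le\ \log S\ \le\ C\big(\sqrt{NG}+\log N\big).$$

**Theorem 5.** *Under the hypotheses of Theorem 3, an optimal integral assignment can be found in polynomial time.*

Both proofs are in Appendix E. The degree of the polynomial depends on the model constants, and we do not claim that the exact algorithm is practical.

## VI. Instances Attaining the Bounds

We now give conditions on the input under which balanced prepaid slots occur. They say that the edge is greener than the cloud, cannot hold all the work, and is preferable for every task at the spot price.

**Theorem 6.** *Suppose that $b_j<b_0$ for all $j\ge1$, that $\sum_jw_j<\mathbb EF$, and that*
$$p>\lambda_*:=\max_{j\ge1}\frac{a_j}{(b_0-b_j)H_-}.$$
*Then there are $\delta>0$ and an interval $I\subset(0,\infty)$ of positive length such that, with probability $1-o(1)$, the slot is balanced and prepaid for all $q$ with $q/N\in I$, and is balanced and spot for $q=0$.*

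The proof is in Appendix F. Write $X_N=\Theta_P(u_N)$ if both $X_N/u_N$ and $u_N/X_N$ are bounded in probability. Theorems 1–4 and 6 combine as follows.

**Corollary.** *Under the conditions of Theorem 6, let $q/N$ be uniform on $I$ and independent of the tasks. Then*
$$G=\Theta_P(\Gamma_N),\qquad \log S=\Theta_P\big(\sqrt{N\Gamma_N}\big).$$
*For badly approximable $a$, these become*
$$G=\Theta_P\big(N^{-(M-1)/(M+1)}\big),\qquad \log S=\Theta_P\big(N^{1/(M+1)}\big).$$
*For $q=0$, in contrast, $G=O(\log^2N/N)$ and $S=N^{O(1)}$ with probability $1-o(1)$.*

The same exponents hold for random $a$ as in Theorem 1(iii), provided that the conditions hold almost surely and $I$ is chosen given $a$. To see this, condition on $a$ to obtain $G/\Gamma_N=\Theta_P(1)$, and then apply Theorem 1. With four edge servers, for example, $G$ has order $N^{-3/5}$ and $\log S$ has order $N^{1/5}$.

## VII. Conclusion

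For balanced random slots with a fixed number of servers, we have found the order of the best rounding gap under most prepaid allowances. It is governed by the arithmetic of the accuracy losses, and it is polynomially larger than the gap under spot purchasing. It also determines the size of variable branching trees. Choosing the task counts first gives both a rounding of optimal order and a polynomial-time exact algorithm. The case in which $M$ grows with $N$ is not covered by our analysis.

## Appendix A: Proofs of Lemmas 1–5

**Proof of Lemma 1.** Let $\mu$ and $\mu_N$ be the true and empirical distributions. The sets $P$ form a class of bounded VC dimension. For such a class, the relative deviation inequalities [15, Thm. 5.1] give, with probability $1-O(1/N)$ and simultaneously for all $P$,
$$|\mu_N(P)-\mu(P)|\le C\sqrt{\max\{\mu(P),\mu_N(P)\}\,\log N/N}.$$
Hence each of $\mu(P)$ and $\mu_N(P)$ is at most twice the other plus $C\log N/N$. The bounds on $f$ finish the proof. ∎

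**Proof of Lemma 2.** Let $d_i$ be the difference between the two smallest values of $\psi_j$ at task $i$. Since the $b_j$ are distinct, each strip $|\psi_j-\psi_k|\le t$ has area $O(t)$ in $\mathcal R$, uniformly in $\theta$. Therefore
$$\#\{i:d_i\le t\}\le C(Nt+\log N)\qquad(t\ge0).$$
If $\Delta_\theta(x)\le u$, it follows that $D_\theta(x)\le C(Nt+\log N)+u/t$ for every $t>0$.

The number of integral assignments with $\Delta_\theta\le u$ is at most $e^{u/t}\prod_i(1+Me^{-d_i/t})$. Moreover,
$$\sum_ie^{-d_i/t}=\int_0^\infty e^{-v}\,\#\{i:d_i\le tv\}\,dv\le C(Nt+\log N).$$
Taking $t=\sqrt{u/N}+1/N$ proves both bounds.

To list the assignments, fix the tasks one at a time and backtrack when the accumulated reduced cost exceeds $u$. Every surviving partial assignment extends to a listed one, by sending the remaining tasks home. ∎

**Proof of Lemma 3.** Fix a $\kappa$-regular $\theta$. If three of the functions agreed along a line, the one with the middle value of $b_j$ would be a strict convex combination of the other two. Its cell would then have area zero. So there are only finitely many triple ties, and removing them leaves the interior of $\mathcal R$ connected.

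Join $j$ and $k$ if they are the only minimizers at some interior point. This graph is connected. Otherwise the cells would split the punctured interior into two disjoint, nonempty, relatively closed sets.

Choose a spanning tree and a witness point for each of its edges $\{j,k\}$. Around the witnesses, take disjoint closed discs in the interior of $\mathcal R$ on which all other functions strictly exceed $\psi_j$ and $\psi_k$. Sufficiently small gates lie in the interiors of these discs. The same tree and intervals then work for all diagrams near $\theta$.

Cell areas are continuous in $\theta$, so the $\kappa$-regular diagrams form a compact set. Take a finite subcover and shrink the gates to a common size $s$. ∎

**Proof of Lemma 4.** We use Lueker's theorem [16], in the form of [17, Thm. 1]. It provides an absolute constant $C_0$ with the following property for $\xi\in(0,1/3)$. Given at least $C_0\log(1/\xi)$ independent uniform variables on $[-1,1]$, with probability at least $1-\xi$ every point of $[-1,1]$ is within $\xi$ of a subset sum.

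Round both coefficients of $h_e$ to multiples of $1/N$, obtaining $h'$. Let $J$ be the middle third of $J_e$. There are $O(N^2)$ possible pairs $(h',J)$. Put $r=C_1\log N/N$ and
$$P^\pm=\{(H,F):F\in J,\ r\le\pm(H-h'(F))\le2r\}.$$
Since $|h'-h_e|=O(1/N)$ on $J$, these sets lie in the gate, on opposite sides. For any $C_2$, a large enough $C_1$ ensures by Lemma 1 that each contains at least $k=\lceil C_2\log N\rceil$ tasks.

Fix $(h',J)$, and condition only on which tasks lie in $P^+$ and which lie in $P^-$. If both sets contain at least $k$ tasks, pair their first $k$ tasks in index order. The workloads of these tasks are independent, with densities at least $\gamma/|J|$ on $J$, where $\gamma=f_-/f_+$.

The workload difference of each pair thus has density at least $\gamma^2/(2|J|)$ on $[-s/6,s/6]$. Its law is a mixture that gives weight $\gamma^2/2$ to the uniform law on this interval. For large $C_2$, Chernoff's bound yields at least $\gamma^2k/4$ independent uniform differences, except with probability $N^{-3}$.

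Split these differences into six groups of nearly equal size. Apply Lueker's theorem to each group, with $\xi=N^{-3}$, to approximate $v/6$. The total error is at most $sN^{-3}\le1/N$, and the failure probability is $O(N^{-3})$. A union bound over $(h',J)$ completes the proof. ∎

**Proof of Lemma 5.** Start from $x^\theta$, and aim for counts $m_j$ and loads $\omega_j-M/N$. For each tree edge $e$, sum the required changes over the side of the tree that does not contain the cloud. This gives an integer count $k_e$ and a workload $v_e$ that must cross $e$. Both are $O(L)$.

Treat each gate separately, using the corner tasks of offset $O(L/N)$ supplied by (5).

1. Move $|k_e|$ tasks in the required direction. The remaining workload error is $O(L)$.
2. While the error exceeds $s$ in absolute value, swap an unused heavy task on one side with an unused light task on the other. In the appropriate direction, this reduces the error by an amount in $[s/3,s]$. So $O(L)$ swaps suffice.
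3. Reduce the error to at most $1/N$ with the pairs of Lemma 4, by trying all $N^{O(1)}$ subsets.

Swaps preserve counts. Each location meets at most $M$ tree edges, so each load is within $M/N$ of its aim. In total, $O(L)$ tasks have moved, each at reduced cost $O(L/N)$. ∎

## Appendix B: Proof of Theorem 1

(i) If $\mathbb Z^M+K_g=\mathbb R^M$, then
$$1\le\mathrm{vol}(K_g)\le(2g/a_1)\big(2\sqrt{Ng}\big)^{M-1},$$
which gives $g\ge cN^{-\beta}$. Rounding each coordinate to the nearest integer gives $\Gamma_N\le\max\{\|a\|_1/2,\,1/(4N)\}$. If $a\in\nu\mathbb Z^M$, then a point $u$ with $a\cdot u=\nu/2$ is covered only when $g\ge\nu/2$.

(ii) We use Khinchin's flatness theorem (see [18]). It states that a convex body in $\mathbb R^M$ without integer points has width at most a constant depending on $M$ under some functional $v\mapsto k\cdot v$ with $k\in\mathbb Z^M\setminus\{0\}$.

If $g<\Gamma_N$, then some translate of $K_g$ has no integer point. For large $N$, the body $K_g$ contains the centered Euclidean ball of radius $g/\|a\|_2$. It also contains the centered ball of radius $\sqrt{Ng}$ in $a^\perp$. Hence some nonzero integer vector $k$ satisfies
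$$\|k\|\le C/g,\qquad \mathrm{dist}(k,\mathbb Ra)\le C/\sqrt{Ng}.\tag{6}$$
For badly approximable $a$, this implies $cg^{1/(M-1)}\le C/\sqrt{Ng}$, so $g\le CN^{-\beta}$.

(iii) The constants in (6) are uniform on the support of $a$. For fixed $k$, the second inequality puts $a$ within $C/(\|k\|\sqrt{Ng})$ of the line $\mathbb Rk$. A union bound gives
$$\Pr[\Gamma_N>g]\le C\sum_{0<\|k\|\le C/g}\big(\|k\|\sqrt{Ng}\big)^{-(M-1)}\le Cg^{-1}(Ng)^{-(M-1)/2}.$$
Substitute $g=tN^{-\beta}$. ∎

## Appendix C: Proof of Theorem 2

We first show that a body well below the covering size covers little of the torus. Arguments of this kind are standard for covering radii (cf. [19]).

**Lemma 6.** *For every $\varepsilon>0$, the image of $K_{\varepsilon\Gamma_N}$ in $\mathbb R^M/\mathbb Z^M$ has volume at most $3\sqrt\varepsilon$.*

*Proof.* We may assume $\varepsilon<1$. Put $g=\varepsilon\Gamma_N$. Let $\rho(u)$ be the distance from $u$ to $\mathbb Z^M$ in the norm with unit ball $K_g$, and let $R=\max\rho$. Then $R>1$, and $\mathbb Z^M+RK_g=\mathbb R^M$. Since $RK_g\subseteq K_{R^2g}$, we have $R\ge\varepsilon^{-1/2}$.

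By continuity, there are points $u_k$ with $\rho(u_k)=3k$ for $k=0,\dots,\lfloor R/3\rfloor$. The translate of $\{\rho\le1\}$ by $u_k$ lies in $\{|\rho-3k|\le1\}$. These translates are disjoint in the torus, so each has volume at most $3/R$. ∎

Now fix a typical task set and put $g=\varepsilon\Gamma_N$. Call $q$ *exceptional* if it belongs to the set in the theorem. By (2),
$$\mathrm{LP}(q')\ge\mathrm{LP}(q)-\lambda(q)(q'-q)\qquad\text{for all }q,q'.\tag{7}$$
In particular, $\lambda(q)$ is nonincreasing. In a prepaid slot, $q=\mathrm{Car}(\bar x)\le CN$.

*Step 1: Localization.* Cover $[0,CN]$ by intervals $[k,k+1)$ with integer $k$. At most $p/g$ of them have $\lambda(k)-\lambda(k+1)>g$. By Theorem 1(i), $p/g\le CN^\beta/\varepsilon\le\sqrt\varepsilon N$ for $N\ge N_0(\varepsilon)$. It therefore suffices to show that the exceptional set $B$ within any other interval has measure $|B|\le C\sqrt\varepsilon$.

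Fix $q_0\in B$. Let $\lambda_0$, $\theta$ and $\bar n$ be the multiplier, diagram and LP counts at $q_0$. Put $t(q)=\mathrm{LP}(q)-\mathrm{LP}(q_0)$. By (7), for $q,q'\in B$,
$$|t(q)|\le p,\qquad |t(q)-t(q')|\ge\delta|q-q'|.\tag{8}$$

*Step 2: The counts are close to $\bar n$.* Let $x$ be an optimal integral assignment at some $q\in B$. By (7) and $|\lambda(q)-\lambda_0|\le g$,
$$\mathrm{LP}(q)\le\mathrm{LP}(q_0)-\lambda_0(q-q_0)+g.$$
The first two terms on the right equal $\Lambda_q$ evaluated at the multipliers of $q_0$. Thus (3) gives $\lambda_0\Delta_\theta(x)\le2g$.

Apply Lemma 2(i) to $x$ and to the LP solution at $q_0$. Since $\log N\le\sqrt{Ng}$ for $N\ge N_0(\varepsilon)$, we obtain
$$\|n(x)-\bar n\|\le C\sqrt{Ng}.\tag{9}$$

*Step 3: The loss is close to the LP value.* Identity (3), now with the multipliers of $q$, gives $(\mathrm{Car}(x)-q)^+\le g/\delta$. Also $\mathrm{LP}(q_0)=A_0N+a\cdot\bar n$. Hence (1) yields
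$$|a\cdot(n(x)-\bar n)-t(q)|\le(1+p/\delta)g.\tag{10}$$

*Step 4: Comparing volumes.* Define
$$Y=\{v\in\mathbb R^M:\ v_2,\dots,v_M\in[0,1],\ a\cdot v\in t(B)\}.$$
By (8), $\mathrm{vol}(Y)\ge\delta|B|/a_1$, and $\|v\|\le C$ on $Y$. By (9) and (10),
$$\bar n+Y\subseteq\mathbb Z^M+K_{Cg}.$$
The set $\bar n+Y$ meets $O(1)$ unit cubes of the lattice, so Lemma 6 gives $\mathrm{vol}(Y)\le C\sqrt\varepsilon$. Thus $|B|\le C\sqrt\varepsilon$. ∎

## Appendix D: Proof of Theorem 3

By Lemma 2(i), $\bar n$ and $\bar\ell$ are within $C\log N$ of $n(x^\theta)$ and $\ell(x^\theta)$. In each case below, $\|m-\bar n\|=O(\sqrt N)$, so Lemma 5 applies. Its output is feasible because $\ell(x)\le\bar\ell\le W$.

(i) Some $m\in\mathbb Z^M$ satisfies $m-\bar n\in K_{\Gamma_N}$. It lies in $\{0,\dots,N\}^M$, because the slot is balanced and $\Gamma_N\le C$. The vector chosen by CFR therefore also satisfies $m-\bar n\in K_{\Gamma_N}$. Hence $L\le C\sqrt{N\Gamma_N}$ and $\Delta_\theta(x)\le C\Gamma_N$. By (4),
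$$\mathrm{Car}(x)-q\le C\Gamma_N+\Gamma_N/\delta+C/N\le C\Gamma_N.$$
Together with $|a\cdot(m-\bar n)|\le\Gamma_N$, this gives $U(x)-\mathrm{LP}\le C\Gamma_N$.

(ii) Here $\Delta_\theta(x)\le C\log^2N/N$. By (4), $\mathrm{Car}(x)=\mathrm{Car}(\bar x)+O(1)\ge q$. Since $\alpha=a/p$, equations (1) and (4) give
$$U(x)-\mathrm{LP}=p\Delta_\theta(x)-p\,z\cdot(\ell(x)-\bar\ell)\le C\log^2N/N.$$

(iii) The average of the $x^\tau$ is a feasible fractional assignment, which proves the lower bound.

For the upper bound, choose integer vectors $m^1,\dots,m^T$ with $\|m^\tau-\bar n\|\le1$ whose mean is within $1/T$ of $\bar n$. Realize each by Lemma 5, with $\omega=\bar\ell$ and $L=C\log N$. The mean accuracy loss is within $C/T$ of that of $\bar x$. Averaging (4) bounds the mean emission by $\mathrm{Car}(\bar x)+C(\log^2N/N+1/T)$. ∎

## Appendix E: Proofs of Theorems 4 and 5

Let $\theta$ be the diagram of the slot.

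**Upper bound in Theorem 4.** Fix the tasks in order, using at most $M$ binary branchings for each. Stop when all tasks are fixed, or when the accumulated reduced cost exceeds $G/\lambda$. By (3), every leaf is infeasible or has value at least $\mathrm{IP}$.

Each surviving partial assignment extends to a full one with $\Delta_\theta\le G/\lambda$, by sending the other tasks home. Lemma 2(ii) thus bounds their number at each of the $N$ stages.

**Lower bound in Theorem 4.** Let $\eta,c_1>0$ be small constants, and put $L=\lfloor c_1\sqrt{NG}\rfloor$. By Theorem 3, $L=O(\sqrt N)$. If $\eta L<\log N$, the claim is trivial, so assume otherwise.

By (5), we can select $L$ tasks of offset $O(L/N)$ in each corner of each gate. Call them *free*. A free task has two *permitted* locations, namely the ends of its tree edge. For every other task, only its home is permitted. Every assignment supported on permitted locations has $\Delta_\theta\le CL^2/N$.

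*Claim.* Pin at most $\eta L$ free tasks to arbitrary permitted locations. Then some feasible fractional assignment uses only permitted locations, respects the pins, and has $U<\mathrm{IP}$.

To prove the claim, first send all unpinned tasks home. The counts and loads then differ from $\bar n$ and $\bar\ell$ by $O(\eta L+\log N)=O(\eta L)$. As in Lemma 5, correcting them requires a count $k_e$ and a workload $v_e$ to cross each tree edge. These are now real numbers of size $O(\eta L)$.

Each corner has at least $L/2$ unpinned free tasks. By moving the same fraction of each, we can transfer any mass up to $L/2$ at their mean workload. First transfer mass $|k_e|$ in the required direction. Then transfer equal masses in opposite directions, from a heavy corner on one side and the light corner on the other. This second step preserves counts, and it moves net workload at least $s/3$ per unit mass in a direction of our choice.

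A total mass of $O(\eta L)$ therefore attains $(k_e,v_e)$ exactly, and this mass is at most $L/2$ for small $\eta$. The resulting $x$ has $n(x)=\bar n$ and $\ell(x)=\bar\ell$, so it is feasible. By (4),
$$U(x)\le\mathrm{LP}+p\Delta_\theta(x)\le\mathrm{LP}+Cc_1^2G<\mathrm{IP}$$
for small $c_1$. This proves the claim.

Now take any variable branching tree. Send each free task independently and uniformly to one of its two permitted locations, and send the others home. Follow this assignment down the tree.

Consider a leaf reached with positive probability. Suppose that its path branches on a permitted variable of exactly $k$ distinct free tasks. The leaf is then reached with probability $2^{-k}$. Every assignment that uses only permitted locations and agrees with the path on these $k$ tasks satisfies all the branching constraints of the leaf. By the claim, $k>\eta L$. Since the leaf probabilities sum to one, $S\ge2^{\eta L}$. ∎

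**Proof of Theorem 5.** Let $\hat U\le\mathrm{LP}+C$ be the value returned by CFR. For each $m\in\{0,\dots,N\}^M$, solve the LP
$$e(m)=\min\{\mathrm{Car}(x):\ x\text{ feasible},\ n(x)=m\}.$$
Keep $m$ if this LP is feasible and its solution $x'$ has $U(x')\le\hat U$. The count vector of an integral optimum is kept. So it suffices to find, for each kept $m$, a feasible integral assignment with counts $m$ and least emission.

The optimal multipliers of this LP form a diagram $\theta'=(\alpha',z')$ with $z'\ge0$. For every $x$ with $n(x)=m$, duality gives
$$\mathrm{Car}(x)-e(m)=\Delta_{\theta'}(x)+z'\cdot(W-\ell(x)).\tag{11}$$
Both terms on the right vanish at $x'$.

We show that $\theta'$ is $\kappa'$-regular for a constant $\kappa'$. By (3) and Lemma 2(i), $D_\theta(x')=O(\sqrt N)$. Hence $x'$ gives every location mass at least $\delta N/2$. Lemma 1 then bounds the areas of the cells of $\theta'$ from below.

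To bound the coefficients, take a gate $\{j,k\}$ of $\theta$. By (5), each corner contains at least $N^{2/3}$ tasks. It therefore contains a task to whose $\theta$-home $x'$ gives positive mass. That task lies in the corresponding cell of $\theta'$. Consider
$$\chi(F)=\alpha'_j-\alpha'_k+(z'_j-z'_k)F.$$
The two tasks on side $j$ show that $\chi\le C$ at a light workload and at a heavy workload. The two on side $k$ show that $\chi\ge-C$ at a light workload and at a heavy workload.

Comparing each heavy point with the light point of the opposite side gives $|z'_j-z'_k|\le6C/s$. It follows that $|\alpha'_j-\alpha'_k|$ is bounded too. Summing along the tree from the cloud bounds $\|\theta'\|$. The resulting $\kappa'$ depends only on the model, $\delta$, $s$ and the constants of Lemma 1.

Apply Lemma 5 to $\theta'$, with counts $m$, loads $\omega=\ell(x')$ and $L=C\log N$. By (11), it produces a feasible integral assignment with emission at most $e(m)+C\log^2N/N$. By (11) again, the feasible integral assignment of least emission has $\Delta_{\theta'}\le C\log^2N/N$. Lemma 2(ii) lists all assignments satisfying this bound in polynomial time. We select the best feasible one with counts $m$. ∎

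## Appendix F: Proof of Theorem 6

Write $\phi_j=A_j+\lambda b_jH+y_jF$. If $\lambda>\lambda_*$ and $y_j=0$ for some $j\ge1$, then $\phi_j<\phi_0$ throughout $\mathcal R$.

With probability $1-o(1)$, the total workload exceeds $\sum_jW_j$ by at least $cN$. The cloud then receives mass at least $cN$. If the optimal $\lambda$ exceeds $\lambda_*$, complementary slackness forces every $y_j$ to be positive and every edge server to be full. The slot is then balanced for small $\delta$. For $q=0$, we have $\mathrm{Car}(\bar x)\ge cN$ and $\lambda=p$, which proves the spot case.

Now fix $\lambda_*<\lambda_1<\lambda_2<p$, and define the concave, strictly increasing function
$$\Psi(\lambda)=\max_{y\ge0}\big\{\mathbb E\min_j\phi_j-y\cdot w\big\},\qquad 0\le\lambda\le p.$$
The maximum may be restricted to a fixed bounded box, because a server with large $y_j$ is never minimal. The same holds for the empirical version $\Psi_N$.

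Suppose that $\Psi$ is affine on $[\lambda_1,\lambda_2]$, and let $y^1,y^2$ be maximizers at the endpoints. Concavity then forces $\min_j\phi_j$ to be affine along the segment from $(\lambda_1,y^1)$ to $(\lambda_2,y^2)$, for almost every $(H,F)$. Ties have measure zero, so the two cell partitions agree up to null sets.

At least two of these cells have positive area. To see this, note that the derivative of the maximand in $y_j$ is $\mathbb E[F\mathbf 1_{\text{cell }j}]-w_j$. If the cloud cell had full area, optimality would give $y=0$, contrary to the first paragraph. If edge cell $j$ had full area, this derivative would be positive, contrary to optimality.

Consequently, two cells $j,k$ share the same boundary segment in both partitions. The two versions of $\phi_j-\phi_k$ vanish on one line and have the same nonzero constant term $A_j-A_k$, so they are equal. Comparing the coefficients of $H$ gives $\lambda_1=\lambda_2$, a contradiction.

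Thus $\Psi$ lies strictly above its chord at some $\lambda_3\in(\lambda_1,\lambda_2)$. Let $I$ be a small interval around the slope of this chord. Then, for some $c>0$,
$$\Psi(\lambda_3)-\sigma\lambda_3\ge\Psi(\lambda_r)-\sigma\lambda_r+c\qquad(r=1,2;\ \sigma\in I).$$
By the law of large numbers, which is uniform on the bounded box, these inequalities hold for $\Psi_N$ with margin $c/2$, with probability $1-o(1)$.

By (2), the optimal $\lambda$ maximizes the concave function $\Psi_N(\lambda)-\lambda q/N$. It therefore lies in $(\lambda_1,\lambda_2)$ whenever $q/N\in I$. For small $\delta$, all these slots are balanced and prepaid. ∎
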